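# A short proof of Wei's theorem on risk management with weighted VaR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei (2018, Theorem 4.7) determines when an expected utility maximizer facing a weighted value-at-risk (WVaR) constraint has an optimal terminal wealth, and identifies that wealth. This article gives a short, self-contained proof of the whole theorem under its original hypotheses: a complete market with an atomless pricing kernel, a strictly concave Inada utility, a weighting measure with no mass at 1, and the original finiteness conditions. We write terminal wealth as a sum of digital options, one for each wealth level. The Lagrangian then separates into scalar maximization problems on $[0,1]$, whose maximizers give both the optimal wealth and the continuity needed to find the multipliers. One explicit construction proves both nonexistence assertions.

**KEYWORDS**

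digital option, level set, portfolio selection, risk measure, weighted value-at-risk

## 1 | INTRODUCTION

Limits on value-at-risk (VaR) and expected shortfall (ES) are a standard way of controlling market risk. Basak and Shapiro (2001) showed how a VaR limit changes the behavior of an expected utility maximizer in a complete market. Wei (2018) treated the weighted VaR (WVaR) of He, Jin, and Zhou (2015), which includes both measures.

Under the assumptions recalled in Sections 2 and 3, Wei's main theorem gives a dichotomy for limits that the unconstrained optimum violates. If claims on the best states reduce risk at an arbitrarily small unit cost, no optimal wealth exists. Otherwise, subject to an integrability condition, there is a threshold. Looser limits have a solution, given by a concave envelope, and tighter limits have none.

The original proof passes through about a dozen auxiliary results. It reformulates the problem in terms of quantile functions and obtains multipliers from supergradients of the value function. It then solves the Lagrangian problem by relaxation and Stieltjes integration by parts. Finally, it studies the slope of the envelope through two convex conjugations and an envelope theorem.

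We give a proof that needs none of these steps. Our decision variables are the events $\{X\ge t\}$, $t>0$, where $X$ is the terminal wealth. Utility, cost, and risk are all integrals over $t$, so each event can be chosen separately. The best events are automatically nested, which leaves no monotonicity constraint to enforce.

The closest work is that of Wei (2018), who builds on the relaxation method of Rogers (2009), Xia and Zhou (2016), and Xu (2016). Our scalar maximizers and their monotonicity in the multiplier already appear in Wei's Lemma B.12, as a tool for studying the envelope. We also retain Wei's use of the intermediate value theorem. Later treatments of related problems work with quantiles, using relaxation (Mi, Pan, & Xu, 2026; Mi & Xu, 2023) or supergradients and variational inequalities (Chen & Xu, 2026). Ghossoub and Zhu (2025) give existence and characterization results for rank-dependent utility under a distortion risk constraint. We have seen only the abstract of that article and make no comparison with its proofs. We know of no earlier short proof of the full theorem.

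Several of our ingredients come from elsewhere. The cheapest event of a given probability is found by the Neyman–Pearson argument, which underlies Dybvig (1988). Distribution functions serve as decision variables in Xu and Zhou (2013) and Gao, Li, Wang, and Zhang (2026). Optimizing one level set at a time is a known method in isotonic regression (Jordan, Mühlemann, & Ziegel, 2019). The link between maximizers and the slope of a concave envelope is the switching relation of Groeneboom (1985), and the monotonicity and continuity of maximizers follow the arguments of Topkis (1978) and Berge (1963). Cheap digital options are used to approach an unattained value in He et al. (2015). We prove everything that we take from these sources.

The article contributes two simplifications. First, one elementary lemma about a scalar maximizer yields the form, the uniqueness, and the continuity of the Lagrangian solution. Second, in both nonexistence cases we improve directly on every feasible wealth of finite utility, so we never have to show that an optimum admits multipliers.

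Sections 2 and 3 describe the risk measure and the model. Section 4 states the theorem, and Section 5 concludes. Appendix A sets up the level-set formulation, and Appendix B proves the theorem.

## 2 | RISK MEASURES

For a lower-bounded random variable $X$ with distribution function $F_X$, write
$$G_X(z)=F_X^{-1}(z):=\inf\{t:F_X(t)>z\},\qquad z\in[0,1).$$
Let $\Phi$ be a probability measure on $[0,1]$ with $\Phi(\{1\})=0$, as in Wei (2018, Assumption 4.5). The WVaR of $X$ is
$$\rho_\Phi(X):=-\int_{[0,1)}G_X(z)\,\Phi(dz).$$
A point mass gives VaR, and the uniform distribution on $[0,\alpha]$ gives ES. The measure $\Phi$ may have a singular part and atoms, including an atom at $0$.

## 3 | MODEL

### 3.1 | Market

The market is complete, with a pricing kernel $\xi>0$ such that $\mathbb E\xi<\infty$. An agent with initial wealth $x>0$ can therefore choose any lower-bounded terminal wealth $X$ with $\mathbb E[\xi X]\le x$. We identify random variables that agree almost surely.

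**Assumption 3.1.** *The distribution of $\xi$ has no atoms.*

Thus $\zeta:=1-F_\xi(\xi)$ is uniform on $(0,1)$, and $\xi=F_\xi^{-1}(1-\zeta)$.

### 3.2 | Benchmark agent

**Assumption 3.2.** *On $(0,\infty)$, the utility $u$ is continuously differentiable, strictly increasing, and strictly concave, with $u'(0+)=\infty$ and $u'(\infty)=0$.*

We put $u(0)=u(0+)$ and $u=-\infty$ on $(-\infty,0)$. Write $I:=(u')^{-1}$, with $I(\infty)=0$. The benchmark agent maximizes $\mathbb E[u(X)]$ subject only to the budget constraint.

**Assumption 3.3.** *We have $\mathbb E[\xi I(a\xi)]<\infty$ for all $a>0$, and the benchmark value is finite for every positive initial wealth.*

Set
$$X_0^*:=I(a_0\xi),\qquad R_\Phi(x):=-\rho_\Phi(X_0^*),$$
where $a_0$ solves $\mathbb E[\xi I(a_0\xi)]=x$.

### 3.3 | Risk management with weighted VaR

Given $\underline x\in\mathbb R$, the constrained agent solves
$$\max_X\ \mathbb E[u(X)]\quad\text{subject to}\quad\mathbb E[\xi X]\le x,\qquad\rho_\Phi(X)\le-\underline x.\tag{3.1}$$
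As in Wei (2018, Section 4.1), a feasible wealth is called optimal if it attains the value of (3.1) and this value is finite.

## 4 | SOLUTION

For $z\in[0,1]$ and $\lambda\ge0$, define
$$m(z):=\int_z^1F_\xi^{-1}(1-v)\,dv,\qquad p(z):=\Phi([z,1)),\qquad\psi_\lambda(z):=\lambda p(z)-m(z).$$
The digital option $\mathbf 1_{\{\zeta\ge z\}}$ has price $m(z)$ and WVaR $-p(z)$. The ratio $\kappa_\Phi([z,1)):=p(z)/m(z)$, $z<1$, is Wei's *risk reduction per cost*. In Wei's notation, $\psi_\lambda$ is $\varphi_\lambda(\cdot-)$, and the pair $(a,\lambda)$ below is $(\lambda_1,\lambda_2)$.

Let $\delta_\lambda$ be the least concave majorant of $\psi_\lambda$ on $[0,1]$, and set
$$\mathcal A_\Phi:=\{\lambda>0:\psi_\lambda<0\text{ on }[0,1)\},\qquad\Lambda:=\{0\}\cup\mathcal A_\Phi.$$
For $a>0$ and $\lambda\in\Lambda$, put
$$G_{a,\lambda}(z):=I\big(a\,\delta_\lambda'(z+)\big),\qquad X_{a,\lambda}:=G_{a,\lambda}(\zeta),\qquad f_\lambda(a):=\mathbb E[\xi X_{a,\lambda}].$$
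When the functions $f_\lambda$ are finite, define, for the given $x$,
$$g(\lambda):=f_\lambda^{-1}(x),\qquad h(\lambda):=\int_{[0,1)}G_{g(\lambda),\lambda}\,d\Phi,\qquad S_\Phi(x):=\sup_{\lambda\in\mathcal A_\Phi}h(\lambda).$$
Appendix B.1 verifies that these objects are well defined.

**Theorem 4.1** (Wei, 2018, Theorem 4.7). *Suppose that $\Phi(\{1\})=0$ and that Assumptions 3.1–3.3 hold.*

1. *Let $\limsup_{z\uparrow1}\kappa_\Phi([z,1))=\infty$.*

   **(a)** *For $\underline x\le R_\Phi(x)$, the unique optimal solution of (3.1) is $X_0^*$.*

   **(b)** *For $\underline x>R_\Phi(x)$, no optimal solution exists.*

2. *Let $\limsup_{z\uparrow1}\kappa_\Phi([z,1))<\infty$.*

   **(a)** *For $\underline x\le R_\Phi(x)$, the unique optimal solution is $X_0^*$.*

   *For (b) and (c), suppose also that*
   $$f_\lambda(a)<\infty\quad\text{for all }a>0,\ \lambda\in\mathcal A_\Phi.\tag{4.1}$$

   **(b)** *For $R_\Phi(x)<\underline x<S_\Phi(x)$, there are $a^*>0$ and $\lambda^*\in\mathcal A_\Phi$ such that*
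   $$X^*=I\Big(a^*\delta_{\lambda^*}'\big((1-F_\xi(\xi))+\big)\Big)$$
   *satisfies $\mathbb E[\xi X^*]=x$ and $\rho_\Phi(X^*)=-\underline x$. For any such pair, $X^*$ is the unique optimal solution.*

   **(c)** *For $\underline x>S_\Phi(x)$, no optimal solution exists.*

**Remark 4.2.** Condition (4.1) is Wei's condition (4.7). Wei also assumes that $u$ is twice continuously differentiable, that $\operatorname{ess\,inf}\xi=0$ and $\operatorname{ess\,sup}\xi=\infty$, and that $\kappa_\Phi$ is not constant. The original statement further restricts $\underline x$ to $(0,C_\Phi(x))$, where $C_\Phi(x):=\sup\{-\rho_\Phi(X):\mathbb E[\xi X]\le x\}$. Our proof uses none of these additional conditions.

## 5 | CONCLUSIONS

Under the assumptions of Theorem 4.1, the WVaR-constrained problem reduces to maximizing $\lambda p(z)-m(z)-sz$ over $z\in[0,1]$. The concave envelope serves only to express the resulting wealth in closed form. The proof also shows why an optimum can fail to exist: the agent wants to buy the remaining risk reduction at the unit price $\inf m/p$, which digital options approach but do not attain.

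## APPENDIX A: LEVEL-SET FORMULATION

Write
$$U(X):=\mathbb E[u(X)],\qquad W(X):=-\rho_\Phi(X),\qquad\mathcal X:=\{X\ge0:\mathbb E[\xi X]<\infty\}.$$
Every feasible wealth of finite utility lies in $\mathcal X$. If $G\ge0$ is nondecreasing and right continuous on $[0,1)$, then it is the quantile function of $G(\zeta)$. Hence
$$W(G(\zeta))=\int_{[0,1)}G\,d\Phi,\tag{A.1}$$
so $W$ is additive and positively homogeneous on such claims. Let $D_z:=\{\zeta\ge z\}$, so that $\mathbb P(D_z)=1-z$ and $\mathbb E[\xi\mathbf 1_{D_z}]=m(z)$.

**Lemma A.1.**

1. *If $\mathbb P(A)=1-z$, then $\mathbb E[\xi\mathbf 1_A]\ge m(z)$, with equality if and only if $A=D_z$ a.s.*
2. *For $X\in\mathcal X$, put $z_X(t):=\mathbb P(X<t)$. Then*
$$\mathbb E[\xi X]=\int_0^\infty\mathbb E[\xi\mathbf 1_{\{X\ge t\}}]\,dt,\qquad W(X)=\int_0^\infty p(z_X(t))\,dt,$$
$$U(X)=u(1)+\int_0^\infty u'(t)\big(\mathbf 1_{\{t>1\}}-z_X(t)\big)\,dt\in[-\infty,\infty).$$

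*Proof of Lemma A.1.*

1. The cases $z=0,1$ are trivial. Otherwise $D_z=\{\xi\le c\}$ with $c=F_\xi^{-1}(1-z)$, and
$$\mathbb E[\xi\mathbf 1_A]-m(z)=\mathbb E[(\xi-c)(\mathbf 1_A-\mathbf 1_{D_z})]=\mathbb E\big[|\xi-c|\,\mathbf 1_{A\triangle D_z}\big].$$
The claim follows because $\mathbb P(\xi=c)=0$.

2. Apply Tonelli's theorem. For $W$, use $\{z:G_X(z)\ge t\}=[z_X(t),1)$. For $U$, use
$$u(X)-u(1)=\int_1^\infty u'(t)\mathbf 1_{\{X\ge t\}}\,dt-\int_0^1u'(t)\mathbf 1_{\{X<t\}}\,dt.$$
The first integral has mean $U(X\vee1)-u(1)$, which is finite by Assumption 3.3. □

For $\lambda\in\Lambda$, define the *net cost*
$$N_\lambda(X):=\mathbb E[\xi X]-\lambda W(X).$$
Here and below, a term multiplied by $\lambda=0$ is zero. Since $\lambda p<m$ on $[0,1)$ and $p(1)=m(1)=0$, Lemma A.1 gives
$$0<N_\lambda(X)\le\mathbb E[\xi X],\qquad X\in\mathcal X\setminus\{0\}.\tag{A.2}$$

## APPENDIX B: PROOF OF THEOREM 4.1

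We first maximize the Lagrangian, then show continuity in the multipliers, and finally deduce the assertions of the theorem. Throughout, let
$$\bar\lambda:=\inf\{m(z)/p(z):p(z)>0\}\in[0,\mathbb E\xi].$$
Then $[0,\bar\lambda)\subseteq\Lambda\subseteq[0,\bar\lambda]$. The ratio $p/m$ is bounded on compact subsets of $[0,1)$, so Case 1 of the theorem is $\bar\lambda=0$ and Case 2 is $\bar\lambda>0$.

### B.1 Lagrangian problem

The function $m$ is continuous, and $p$ is nonincreasing and left continuous. Hence $p$ and $\psi_\lambda$ are upper semicontinuous. For all $s,\lambda\ge0$ we may therefore define
$$Z(s,\lambda):=\text{the smallest maximizer of }\psi_\lambda(z)-sz\text{ over }z\in[0,1].$$

**Lemma B.1.**

1. *$Z$ is nonincreasing in each argument.*
2. *For $z\in[0,1)$, we have $\delta_\lambda'(z+)\le s$ if and only if $z\ge Z(s,\lambda)$.*
3. *Fix $\lambda\ge0$. For all but countably many $s$, the maximizer is unique. For such $s$, if $(s_n,\lambda_n)\to(s,\lambda)$ and $z_n:=Z(s_n,\lambda_n)$, then $z_n\to Z(s,\lambda)$ and $\lambda p(z_n)\to\lambda p(Z(s,\lambda))$.*

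*Proof of Lemma B.1.* Write $k(z):=\psi_\lambda(z)-sz$, $Z:=Z(s,\lambda)$, and $M:=k(Z)$.

1. Raising $s$ or $\lambda$ adds a nonincreasing function to $k$. The point $Z$ then remains at least as good as every point to its right.

2. The least concave majorant of $k$ is $\hat k(z)=\delta_\lambda(z)-sz$. Clearly $\hat k\le M=\hat k(Z)$. If $0\le w<Z$, upper semicontinuity gives $\varepsilon>0$ with $k\le M-\varepsilon$ on $[0,w]$. The affine function $z\mapsto M-\varepsilon(w-z)$ then dominates $k$ on $[0,1]$, so $\hat k<M$ on $[0,w)$. Thus $Z$ is also the smallest maximizer of $\hat k$. By concavity, $\hat k'(z+)>0$ for $z<Z$, and $\hat k'(z+)\le0$ for $z\ge Z$.

3. Let $z,z'$ be maximizers for $s<s'$, respectively. Adding the two optimality inequalities gives $(s'-s)(z-z')\ge0$. The open intervals between the smallest and largest maximizers are therefore disjoint for distinct $s$, so only countably many are nonempty.

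   The objectives for $(s_n,\lambda_n)$ converge uniformly to $k$, whence $k(z_n)\to M$. By upper semicontinuity, every limit point of $(z_n)$ maximizes $k$. Uniqueness gives $z_n\to Z$, and then $\lambda p(z_n)=k(z_n)+m(z_n)+sz_n\to\lambda p(Z)$. □

Since $\psi_\lambda(1)=0$, part 2 with $s=0$ shows that
$$\lambda\in\Lambda\iff Z(0,\lambda)=1\iff\delta_\lambda'(\cdot+)>0\text{ on }[0,1).\tag{B.1}$$
So $G_{a,\lambda}$ is well defined and finite for $\lambda\in\Lambda$. Part 2 also identifies its level sets:
$$\{z:G_{a,\lambda}(z)\ge t\}=\big[Z(u'(t)/a,\lambda),1\big),\qquad t>0.\tag{B.2}$$
In particular, $G_{a,\lambda}$ is nondecreasing and right continuous, and
$$f_\lambda(a)=\int_0^\infty m\big(Z(u'(t)/a,\lambda)\big)\,dt,\qquad W(X_{a,\lambda})=\int_0^\infty p\big(Z(u'(t)/a,\lambda)\big)\,dt.\tag{B.3}$$

**Proposition B.2.** *Let $a>0$ and $\lambda\in\Lambda$ satisfy $f_\lambda(a)<\infty$. Then $X_{a,\lambda}$ has finite utility and is the unique maximizer of $U-aN_\lambda$ over $\mathcal X$.*

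*Proof of Proposition B.2.* Put $s_t:=u'(t)/a$. By Lemma A.1(2),
$$U(X)-aN_\lambda(X)=u(1)+\int_0^\infty\big(u'(t)\mathbf 1_{\{t>1\}}+a\,\ell_X(t)\big)\,dt,$$
where, by Lemma A.1(1),
$$\begin{aligned}\ell_X(t)&:=\lambda p(z_X(t))-\mathbb E[\xi\mathbf 1_{\{X\ge t\}}]-s_tz_X(t)\\&\ \le\psi_\lambda(z_X(t))-s_tz_X(t)\le\max_{z\in[0,1]}\{\psi_\lambda(z)-s_tz\}.\end{aligned}$$
Both inequalities are equalities if $\{X\ge t\}=D_{Z(s_t,\lambda)}$ a.s. By Lemmas A.1(1) and B.1(3), this condition is also necessary, except for countably many $t$.

By (B.2), $X_{a,\lambda}$ meets the condition for every $t$, so it is a maximizer. The maximum is finite, because $U<\infty$ on $\mathcal X$ and $X=1$ gives a finite value. Any maximizer $X$ must therefore meet the condition for almost every $t$, and then
$$\mathbb E|X-X_{a,\lambda}|=\int_0^\infty\mathbb P\big(\{X\ge t\}\triangle\{X_{a,\lambda}\ge t\}\big)\,dt=0.\qquad\square$$

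Suppose that $f_\lambda$ is finite. Since $0<\delta_\lambda'(\zeta+)<\infty$ a.s., $X_{a,\lambda}$ decreases continuously and strictly from $\infty$ to $0$ as $a$ runs over $(0,\infty)$. By monotone and dominated convergence, so does $f_\lambda(a)$. Hence $g(\lambda)$ is well defined.

The wealth $X_\lambda:=X_{g(\lambda),\lambda}$ costs $x$, and $W(X_\lambda)=h(\lambda)$ by (A.1). For every $Y\in\mathcal X$ with $\mathbb E[\xi Y]\le x$, Proposition B.2 gives
$$U(Y)+g(\lambda)\,\lambda\,\big(W(Y)-h(\lambda)\big)\le U(X_\lambda),\quad\text{with equality only if }Y=X_\lambda.\tag{B.4}$$

The function $\psi_0=-m$ is already concave, so $X_{a,0}=I(a\xi)$. Thus $f_0$ is finite by Assumption 3.3, $X_0=X_0^*$, and $h(0)=R_\Phi(x)$. By (B.4), $X_0^*$ is the unique benchmark optimum.

### B.2 Continuity in the multipliers

**Lemma B.3.** *Suppose that $\bar\lambda>0$ and that (4.1) holds. Then $W(X_{a,\lambda})$ is continuous on $(0,\infty)\times\mathcal A_\Phi$. Moreover, $h$ is continuous on $\Lambda$ and $h\ge h(0)$.*

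*Proof of Lemma B.3.* Taking $Y=X_0^*$ in (B.4) and using $U(X_\lambda)\le U(X_0^*)$ gives $h(\lambda)\ge h(0)$.

Let $(a_n,\lambda_n)\to(a,\lambda)$ in $(0,\infty)\times\Lambda$. The pair $(\inf_na_n,\sup_n\lambda_n)$ also lies in this set. By Lemma B.1(1), the first integrand in (B.3) at this pair dominates the first integrands along the sequence, and it is integrable. Since $p\le m/\bar\lambda$, a multiple of it dominates the second integrands.

Lemma B.1(3) and dominated convergence now show that $f_\lambda(a)$ is jointly continuous, and that $W(X_{a,\lambda})$ is jointly continuous where $\lambda>0$. At points with $\lambda=0$, $W(X_{a,\lambda})$ is upper semicontinuous, by the upper semicontinuity of $p$ and the reverse Fatou lemma.

If $0<a<g(\lambda)<a'$, the inequalities $f_\lambda(a)>x>f_\lambda(a')$ persist under small changes of $\lambda$, so $g$ is continuous. Hence $h$ is continuous on $\mathcal A_\Phi$ and upper semicontinuous at $0$. Since $h\ge h(0)$, it is continuous at $0$ too. □

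### B.3 Optimal solution

*Proof of Theorem 4.1, parts 1(a) and 2(a).* If $\underline x\le R_\Phi(x)$, the unique benchmark optimum $X_0^*$ is feasible for (3.1). It is therefore the unique optimal solution. □

*Proof of Theorem 4.1, part 2(b).* The function $h$ is continuous on the interval $\Lambda$, and $h(0)<\underline x<\sup_{\mathcal A_\Phi}h$. Hence $h(\lambda^*)=\underline x$ for some $\lambda^*\in\mathcal A_\Phi$. The required pairs are exactly those with $h(\lambda^*)=\underline x$ and $a^*=g(\lambda^*)$. For any of them, (B.4) gives $U(Y)<U(X_{\lambda^*})$ for every feasible $Y\in\mathcal X$ other than $X_{\lambda^*}$. □

*Proof of Theorem 4.1, parts 1(b) and 2(c).* In both cases, $f_\lambda$ is finite for every $\lambda\in\Lambda$, and
$$\underline x>\sup_\Lambda h\ge0.$$
Indeed, $\Lambda=\{0\}$ in Case 1, while $\sup_\Lambda h=S_\Phi(x)$ in Case 2 by Lemma B.3. Let $Y$ be any feasible wealth of finite utility. We construct a feasible wealth with strictly greater utility.

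*Step 1: $\bar\lambda\in\Lambda$.* This is clear if $\bar\lambda=0$. Otherwise, (B.4) gives
$$g(\lambda)\,\lambda\,\big(\underline x-S_\Phi(x)\big)\le U(X_0^*)-U(Y),\qquad0<\lambda<\bar\lambda.$$
So $g$ is bounded on $[\bar\lambda/2,\bar\lambda)$ by some $\bar a$, and $f_\lambda(\bar a)\le x$ there. Let $\lambda\uparrow\bar\lambda$ in (B.3). Fatou's lemma and Lemma B.1(3) yield
$$\int_0^\infty m\big(Z(u'(t)/\bar a,\bar\lambda)\big)\,dt\le x.$$
By Lemma B.1(1), the integrand is at least the constant $m(Z(0,\bar\lambda))$, which must therefore vanish. Thus $Z(0,\bar\lambda)=1$, and (B.1) gives $\bar\lambda\in\Lambda$.

*Step 2: a better wealth that misses the risk limit.* Put $N:=N_{\bar\lambda}$ and $b:=x-\bar\lambda\underline x$. We have $Y\ne0$, because $W(Y)\ge\underline x>0$. By (A.2), the feasibility of $Y$, and $h(\bar\lambda)<\underline x$,
$$0<N(Y)\le b\le N(X_{\bar\lambda}).$$
The map $a\mapsto N(X_{a,\bar\lambda})$ is continuous: it equals $f_0$ if $\bar\lambda=0$, and Lemma B.3 applies otherwise. By (A.2), it tends to $0$ as $a\to\infty$. Hence there is $a\ge g(\bar\lambda)$ such that $\hat X:=X_{a,\bar\lambda}$ satisfies $N(\hat X)=b$.

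Since $\hat X\le X_{\bar\lambda}$, we have $W(\hat X)\le h(\bar\lambda)<\underline x$, so $\hat X\ne Y$. Proposition B.2 and $N(Y)\le N(\hat X)$ now give $U(Y)<U(\hat X)$.

*Step 3: a digital option restores feasibility.* Fix $c\in(0,\underline x)$ with $c\,\mathbb E\xi<b$, and set $X':=(1-\varepsilon)\hat X+\varepsilon c$. By concavity, we can choose $\varepsilon\in(0,1)$ so small that
$$U(X')\ge(1-\varepsilon)U(\hat X)+\varepsilon u(c)>U(Y).$$
By (A.1), the shortfall $d:=\underline x-W(X')$ is positive and $N(X')<b$. The latter inequality reads
$$\mathbb E[\xi X']+\bar\lambda d<x.$$
By the definition of $\bar\lambda$, there is $z$ with $p(z)>0$ and $\mathbb E[\xi X']+d\,m(z)/p(z)<x$. The wealth
$$Y':=X'+\frac{d}{p(z)}\,\mathbf 1_{D_z}$$
therefore costs less than $x$, and $W(Y')=\underline x$ by (A.1). So $Y'$ is feasible, and $U(Y')\ge U(X')>U(Y)$. Hence no optimal solution exists. □
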